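# Optimal Adaptive Regret for Curved Losses with Polylogarithmic Overhead

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study adaptive regret, the largest regret of an online learner over any interval of $T$ rounds, for losses with curvature. Existing algorithms either attain the optimal order $\log T$ by running $T^{\Omega(1)}$ experts, or run polylogarithmically many experts and lose almost another factor of $\log T$. We show that this trade-off is unnecessary. For strongly convex losses, we obtain dimension-free $O(\log T)$ adaptive regret with $1+\log_2T$ experts. For exp-concave losses in dimension $d$, we obtain $O(d\log T)$ with $O(\log^{1+\gamma}T)$ experts, for any fixed $\gamma>0$. For the logarithmic loss on $m$ symbols, we obtain $(\frac{m+1}{2}+o(1))\log T$ with $O(\log^4T)$ experts, and this constant cannot be improved. All three algorithms are deterministic, and their guarantees hold for every loss sequence.

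## 1 INTRODUCTION

Regret compares an online learner with the best fixed decision in hindsight. This comparison says little when the environment changes, since no fixed decision need be good throughout. Adaptive regret (Hazan and Seshadhri, 2009) asks for small regret on every interval of time. A learner with this property also competes with piecewise constant sequences of decisions, paying its adaptive regret once per piece.

The standard approach runs copies of a static algorithm, called experts, from different starting times and aggregates their predictions. For general convex losses, $O(\log T)$ experts suffice (Daniely et al., 2015; Jun et al., 2017). Any interval splits into pieces of geometrically varying lengths, and the square roots of these lengths form a geometric series. This argument is lossy for strongly convex and exp-concave losses. Their static regret is logarithmic, so every piece contributes a comparable amount.

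Existing methods for such losses fall into two groups.

1. **Keeping Every Starting Time.** Follow-the-Leading-History (Hazan and Seshadhri, 2009) has $O(\log T)$ adaptive regret, but runs $t$ experts in round $t$. For the logarithmic loss, the approach goes back to Willems (1996). Shamir and Merhav (1999) refine it to attain the optimal leading constant, again in linear time per round.

2. **Pruning Starting Times.** Keeping $O(\log T)$ experts gives $O(\log^2T)$ regret (Willems and Krom, 1997; Hazan and Seshadhri, 2009; Veness et al., 2013). György et al. (2012) and Zhang et al. (2018) interpolate between the two extremes: $O(b\log_bT)$ experts give regret $O(\log T\cdot\log_bT)$. See also Gokcesu and Gokcesu (2021).

Along this trade-off, regret $O(\log T)$ requires $T^{\Omega(1)}$ experts, and polylogarithmically many experts give only $O(\log^2T/\log\log T)$. To our knowledge, these remain the best guarantees; a recent account appears in arXiv:2612.24094. In this paper, we obtain logarithmic regret and polylogarithmic overhead together.

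### 1.1 Contribution and Outline

The table lists pairs (adaptive regret, number of experts). Curvature and Lipschitz constants are suppressed, and $m$ and $\gamma>0$ are fixed.

| Loss | Earlier, optimal regret | Earlier, efficient | This paper |
|---|---|---|---|
| Strongly convex | $O(\log T)$, $T^{\Omega(1)}$ | $O(\log^2T)$, $O(\log T)$ | $O(\log T)$, $1+\log_2T$ |
| Exp-concave | $O(d\log T)$, $T^{\Omega(1)}$ | $O(d\log^2T)$, $O(\log T)$ | $O(d\log T)$, $O(\log^{1+\gamma}T)$ |
| Logarithmic | $\sim\frac{m+1}{2}\log T$, $T^{\Omega(1)}$ | $O(\log^2T)$, $O(\log T)$ | $\sim\frac{m+1}{2}\log T$, $O(\log^4T)$ |

- Section 2 defines the problem. Section 3 records the lower bound that identifies the constant $(m+1)/2$.
- Section 4.1 treats strongly convex losses. Experts restart from the aggregate's own recent decisions, and curvature pays for the error of this warm start. Each restart then costs $O(1)$ rather than $O(\log T)$.
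- Sections 4.2 and 4.3 treat exp-concave losses, using a data-dependent schedule for merging experts. With only $O(\log T)$ experts, the same algorithm has regret $O(d\log T\,(\log\log T)^2)$.
- Section 4.4 treats the logarithmic loss. Here merging can be made accurate enough to preserve the leading constant.

### 1.2 Other Related Work

**Tracking and Coding.** Fixed Share (Herbster and Warmuth, 1998) has optimal adaptive regret for finitely many experts under the mix loss (Adamskiy et al., 2016). Applied to a grid of decisions, it takes time polynomial in $T$ per round. Shamir and Costello (2000) obtain optimal redundancy at low cost for stochastic sources with regular transitions. Merging nearby starting times is a known heuristic in Bayesian change-point inference (Wilson et al., 2010). Section 4.4 gives a worst-case guarantee for a rule of this kind.

**Efficiency and Dynamic Regret.** Lu and Hazan (2022) reduce the number of experts at a polynomial cost in regret, and Zhao et al. (2022) reduce the number of projections. Path-length bounds for curved losses are studied by Baby and Wang (2021), Zhang et al. (2025) and Li et al. (2026).

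**Techniques We Use.** Our weights follow the Prod update (Cesa-Bianchi et al., 2007), with quadratic surrogates as in van Erven and Koolen (2016). Passing weight between experts is standard in the transition diagrams of Willems (1996) and György et al. (2012). Centering a learner at an average of past iterates appears in Hazan and Kale (2014) and Cutkosky and Orabona (2018). Our test for when two starting times are close comes from sliding-window histograms (Braverman and Ostrovsky, 2007; Braverman et al., 2020).

## 2 PROBLEM SETTING

Let $\mathcal X\subset\mathbb R^d$ be a compact convex set of diameter $D$, and fix $x^\circ\in\mathcal X$. In round $t$, the learner plays $x_t\in\mathcal X$ and an adversary reveals a differentiable loss $f_t$. We write $g_t=\nabla f_t(x_t)$ and define
$$
\mathrm{Reg}_{s,t}(u)=\sum_{i=s}^t\big(f_i(x_i)-f_i(u)\big),\qquad 
\mathrm{AR}_T=\max_{1\le s\le t\le T}\ \sup_{u\in\mathcal X}\mathrm{Reg}_{s,t}(u).
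$$
Intervals $[s,t]$ consist of integers, $\log$ is natural, and $\|v\|_A^2=v^\top Av$. We consider three classes of losses.

- **Strongly convex.** Each $f_t$ is $\lambda$-strongly convex, and $\|\nabla f_t\|\le G$ on $\mathcal X$. Strong monotonicity of the gradient gives $D\le 2G/\lambda$.
- **Exp-concave.** Each $e^{-\alpha f_t}$ is concave, and $\|\nabla f_t\|\le G$ on $\mathcal X$.
- **Logarithmic.** The set $\mathcal X$ is the simplex on $m\ge2$ symbols, and $f_t(v)=-\log v(y_t)$ for a symbol $y_t$.

The learner knows the parameters of its class. We count arithmetic operations on real numbers.

**Static Bounds.** On the single interval $[1,T]$, gradient descent has regret $O((G^2/\lambda)\log T)$ for strongly convex losses. Online Newton Step has regret $O((1/\alpha+GD)\,d\log T)$ for exp-concave losses (Hazan et al., 2007). The first rate is minimax optimal (Abernethy et al., 2008), and the order $d\log T$ is already necessary for square-loss regression (Vovk, 2001). Our goal is to match these rates on all intervals.

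Each round of Online Newton Step takes $O(d^2)$ operations and one *generalized projection*, by which we mean minimizing a strictly convex quadratic over $\mathcal X$.

## 3 LOWER BOUND FOR THE LOGARITHMIC LOSS

For the first two classes, the static lower bounds serve as our benchmark. For the logarithmic loss we seek the exact constant, which is larger than the static one. The leading term below is due to Merhav (1993). Appendix A proves the form that we need.

**Theorem 1.** *Fix $m\ge2$. For every deterministic learner, some sequence of symbols gives*
$$
\mathrm{AR}_T\ \ge\ \frac{m+1}{2}\log\frac{T}{\log T}-O(1).
$$

**Interpretation of Theorem 1.** Learning a distribution costs $\frac{m-1}{2}\log T$, and locating the start of the interval costs another $\log T$. An optimal algorithm can pay each price only once. A pruning algorithm pays the first price again whenever a discarded expert is replaced by an untrained one.

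## 4 OPTIMAL REGRET BY MERGING EXPERTS

All our algorithms maintain a pool of experts. Expert $j$ has a point $z_j\in\mathcal X$ and a mass $w_j\ge0$. Fix a rate $\eta>0$ and positive numbers $\pi_t$ with $\sum_t\pi_t\le1$. The pool starts with no mass, and round $t$ begins with the following *pool step*.

1. Add mass $\pi_t$ to one expert.
2. Play $x_t=\sum_jw_jz_j/\sum_jw_j$.
3. Set $r_t(v)=\eta\langle g_t,x_t-v\rangle$ and update $w_j\leftarrow w_j\,(1+r_t(z_j))$.

Afterwards, points may be changed, and an expert may hand all of its mass to another. The *carrier* of a starting time $s$ is the expert that currently holds the mass added in round $s$.

**Lemma 1.** *Suppose all factors $1+r_t(z_j)$ are positive. Then the total mass never exceeds one. If $\bar z_i$ is the point of the carrier of $s$ in round $i$, then*
$$
\sum_{i=s}^t\log\big(1+r_i(\bar z_i)\big)\le\log(1/\pi_s).
$$

The learner therefore competes with the whole sequence of carriers at a single logarithmic cost. It remains to make that sequence compete with $u$. The difficulty is that one expert carries many starting times, and its initial point must be good for all of them.

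### 4.1 Strongly Convex Losses

We keep one expert for each level $k\ge0$. Level $0$ always uses the point $x^\circ$. Level $k\ge1$ is created at the end of round $2^k$, and runs gradient descent on the surrogates
$$
h_t(v)=\langle g_t,v-x_t\rangle+\tfrac\lambda4\|v-x_t\|^2 .
$$

> **Algorithm 1.** Set $\eta=\lambda/(4G^2)$, $\pi_t=1/(t(t+1))$ and $\sigma_k=4/(\lambda2^k)$. In round $t$:
>
> 1. Perform the pool step, adding the new mass to level $0$.
> 2. For each existing level $k\ge1$, replace $z_k$ by the Euclidean projection of $z_k-\sigma_k\nabla h_t(z_k)$ onto $\mathcal X$.
> 3. For each $k\ge1$ such that $2^k$ divides $t$, in decreasing order, move the mass of level $k-1$ to level $k$. Reset $z_k$ to the average of the last $2^{k-1}$ plays $x_i$.

**Theorem 2.** *For strongly convex losses, Algorithm 1 satisfies, for all $s\le t$ and $u\in\mathcal X$,*
$$
\mathrm{Reg}_{s,t}(u)\le\frac{G^2}{\lambda}\Big(8\log(s+1)+16\log_2(t-s+1)+16\Big).
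$$
*Round $t$ uses one gradient and at most $1+\log_2t$ experts. Each expert costs $O(d)$ operations and one projection.*

**Why Restarts Are Cheap.** The surrogate uses only half of the curvature. The other half leaves a term $-\frac\lambda4\sum_i\|x_i-u\|^2$ in the regret. If an expert restarts far from $u$, then the recent plays were far from $u$, and this term covers the cost of the poor start.

### 4.2 A Schedule for Merging

Exp-concave losses are curved only along their gradients. A long recent window can then hold less information than a short earlier one, so restarts should depend on the data.

From now on $T$ is known and $\pi_t=1/T$. Each round $t$ creates a new expert, which receives the new mass and *owns* the starting time $t$. Merging consecutive experts produces one expert with their total mass and all their starting times. The owned intervals thus partition $[1,t]$.

At the end of round $t$, we are given a non-increasing function $\phi_t:[1,t]\to[0,J]$, called the *clock*. The value $\phi_t(s)$ measures the information in rounds $s,\dots,t$. Define $\operatorname{drop}([p,q])=\phi_t(p)-\phi_t(q)$.

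> **Algorithm 2.** Fix an integer $b\ge2$. At the end of round $t$:
>
> 1. Following the base-$b$ expansion of $t$, cut $[1,t]$ into *buckets* whose lengths are non-increasing powers of $b$.
> 2. *Compress* every bucket $P$ that contains more than $b\,(1+2\operatorname{drop}(P))$ experts. To do so, start a group with its leftmost ungrouped expert. Extend the group to the right for as long as the union of its intervals has drop at most one. Repeat until all experts in $P$ are grouped, then merge each group with at least two members.

**Lemma 2.** *Let $H=1+\lfloor\log_bT\rfloor$, $N=b^2H+2bJ$ and $M=H\lceil\log_bN\rceil$. For any sequence of clocks, Algorithm 2 has the following properties.*

1. *The interval of a merged expert has drop at most one at the time of the merge.*
2. *At most $N$ experts exist at any time.*
3. *The carrier of any starting time takes part in at most $M$ merges.*

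### 4.3 Exp-Concave Losses

Rescale $\mathcal X$ so that $D=1$, which leaves $\alpha$ and $GD$ unchanged. Set
$$
\eta=\tfrac18\min\Big\{\tfrac1{4GD},\alpha\Big\},\qquad a_t=\eta g_t,\qquad V_{s,t}=\sum_{i=s}^ta_ia_i^\top,\qquad h_t(v)=-r_t(v)+r_t(v)^2 .
$$
Each expert also keeps a positive definite matrix $A$.

> **Algorithm 3.** In round $t$:
>
> 1. Create an expert with $z=x^\circ$ and $A=I$, and perform the pool step.
> 2. For every expert, set $z\leftarrow\arg\min_{v\in\mathcal X}\{\|v-z\|_A^2+h_t(v)\}$, and then $A\leftarrow A+a_ta_t^\top$.
> 3. Run Algorithm 2 with $\phi_t(s)=\frac1d\log\det(I+V_{s,t})$ and $J=\log(1+T)$. Initialize a merged expert that owns $[p,q]$ with
> $$A=I+\frac1MV_{q,t},\qquad z=\arg\min_{v\in\mathcal X}\Big\{\|v-x^\circ\|^2+\frac1M\sum_{i=q}^tr_i(v)^2\Big\}.$$

The new point is a least-squares fit to the learner's own plays. It uses only rounds $i\ge q$, so it is valid for every starting time that the expert owns.

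**Theorem 3.** *For exp-concave losses, Algorithm 3 satisfies*
$$
\mathrm{AR}_T\le\Big(\frac8\alpha+32GD\Big)\Big(1+(d+1)\log(1+T)+dM(2+\log M)\Big).
$$
*Each round uses one gradient, $O(Nd^2)$ operations and $O(N)$ generalized projections. In particular:*

- *For fixed $\gamma>0$ and $b=\lceil(\log T)^{\gamma/2}\rceil$, we have $N=O(\log^{1+\gamma}T)$ and $\mathrm{AR}_T=O((1/\alpha+GD)\,d\log T)$.*
- *For $b=2$, we have $N=O(\log T)$ and $\mathrm{AR}_T=O((1/\alpha+GD)\,d\log T\,(\log\log T)^2)$.*

In the first case, each merge costs $O(d\log\log T)$, and each carrier undergoes $O(\log T/\log\log T)$ merges.

### 4.4 The Exact Constant for the Logarithmic Loss

Take $\eta=1$. Then $1+r_t(z)=z(y_t)/x_t(y_t)$, so the pool step is Bayes' rule. Let $n_a(s,t)$ count the symbol $a$ among $y_s,\dots,y_t$. Put $\chi(0)=0$ and $\chi(n)=1+\log n$ for $n\ge1$.

> **Algorithm 4.** Fix $\varepsilon\in(0,1]$. In round $t$:
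>
> 1. Create an expert and perform the pool step. An expert that owns $[p,q]$ uses the estimator of Krichevsky and Trofimov (1981),
> $$z(a)=\frac{n_a(q,t-1)+1/2}{t-q+m/2}.$$
> 2. Run Algorithm 2 with $b=2$ and
> $$\phi_t(s)=\frac{\sum_a\chi(n_a(s,t))}{\log(1+\varepsilon)},\qquad J=\frac{m(1+\log T)}{\log(1+\varepsilon)}.$$

A merge thus gives the mass of a group to its youngest member.

**Theorem 4.** *Fix $m\ge2$. With $\varepsilon=(\log T)^{-3}$, Algorithm 4 takes $O(\log^4T)$ operations per round and satisfies, uniformly over all sequences,*
$$
\mathrm{AR}_T\le\Big(\frac{m+1}2+o(1)\Big)\log T .
$$
*With $\varepsilon=(\log T)^{-5}$, it takes $O(\log^6T)$ operations per round and satisfies $\mathrm{AR}_T\le\frac{m+1}{2}\log T+O(1)$.*

The proof considers the first time at which the bound could fail. The responsible comparator must be nearly optimal on every earlier subinterval of the failing interval. For such a comparator, each merge costs only $O(\sqrt\varepsilon\log T)$.

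## 5 DISCUSSION

Logarithmic adaptive regret is attainable with polylogarithmically many experts in all three settings. Summing our bounds over $k$ segments gives corresponding guarantees against piecewise constant comparators, without knowledge of $k$.

Several questions remain. For exp-concave losses, we do not obtain $O(d\log T)$ regret with only $O(\log T)$ experts. Theorem 3 also inherits the factor $GD$ from Online Newton Step, so it does not cover portfolio selection with unbounded gradients. Finally, we have not tried to minimize the exponents in the running times of Theorem 4.

## References

Abernethy, J., Bartlett, P., Rakhlin, A., and Tewari, A. (2008). Optimal strategies and minimax lower bounds for online convex games. *COLT*.

Adamskiy, D., Koolen, W., Chernov, A., and Vovk, V. (2016). A closer look at adaptive regret. *JMLR*.

Baby, D. and Wang, Y.-X. (2021). Optimal dynamic regret in exp-concave online learning. *COLT*.

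Braverman, V., Drineas, P., Musco, C., Musco, C., Upadhyay, J., Woodruff, D., and Zhou, S. (2020). Near optimal linear algebra in the online and sliding window models. *FOCS*.

Braverman, V. and Ostrovsky, R. (2007). Smooth histograms for sliding windows. *FOCS*.

Cesa-Bianchi, N., Mansour, Y., and Stoltz, G. (2007). Improved second-order bounds for prediction with expert advice. *Machine Learning*.

Cutkosky, A. and Orabona, F. (2018). Black-box reductions for parameter-free online learning in Banach spaces. *COLT*.

Daniely, A., Gonen, A., and Shalev-Shwartz, S. (2015). Strongly adaptive online learning. *ICML*.

Gokcesu, K. and Gokcesu, H. (2021). Near-linear time algorithm with near-logarithmic regret per switch for mixable/exp-concave losses. arXiv preprint.

György, A., Linder, T., and Lugosi, G. (2012). Efficient tracking of large classes of experts. *IEEE Trans. Inf. Theory*.

Hazan, E., Agarwal, A., and Kale, S. (2007). Logarithmic regret algorithms for online convex optimization. *Machine Learning*.

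Hazan, E. and Kale, S. (2014). Beyond the regret minimization barrier: Optimal algorithms for stochastic strongly-convex optimization. *JMLR*.

Hazan, E. and Seshadhri, C. (2009). Efficient learning algorithms for changing environments. *ICML*.

Herbster, M. and Warmuth, M. (1998). Tracking the best expert. *Machine Learning*.

Jun, K.-S., Orabona, F., Wright, S., and Willett, R. (2017). Improved strongly adaptive online learning using coin betting. *AISTATS*.

Krichevsky, R. and Trofimov, V. (1981). The performance of universal encoding. *IEEE Trans. Inf. Theory*.

Li, Y., Wu, W., Zhang, H., et al. (2026). Dimension-optimal dynamic regret in exp-concave online learning. arXiv:2610.20187.

Lu, Z. and Hazan, E. (2022). On the computational efficiency of adaptive and dynamic regret minimization. arXiv preprint.

Merhav, N. (1993). On the minimum description length principle for sources with piecewise constant parameters. *IEEE Trans. Inf. Theory*.

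Shamir, G. and Costello, D. (2000). Asymptotically optimal low-complexity sequential lossless coding for piecewise-stationary memoryless sources, Part I: The regular case. *IEEE Trans. Inf. Theory*.

Shamir, G. and Merhav, N. (1999). Low-complexity sequential lossless coding for piecewise-stationary memoryless sources. *IEEE Trans. Inf. Theory*.

*Smoothed online learning with strongly convex losses* (2026). arXiv:2612.24094.

van Erven, T. and Koolen, W. (2016). MetaGrad: Multiple learning rates in online learning. *NeurIPS*.

Veness, J., White, M., Bowling, M., and György, A. (2013). Partition tree weighting. *Data Compression Conference*.

Vovk, V. (2001). Competitive on-line statistics. *International Statistical Review*.

Willems, F. (1996). Coding for a binary independent piecewise-identically-distributed source. *IEEE Trans. Inf. Theory*.

Willems, F. and Krom, M. (1997). Live-and-die coding for binary piecewise i.i.d. sources. *ISIT*.

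Wilson, R., Nassar, M., and Gold, J. (2010). Bayesian online learning of the hazard rate in change-point problems. *Neural Computation*.

Zhang, L., Yang, T., Jin, R., and Zhou, Z.-H. (2018). Dynamic regret of strongly adaptive methods. *ICML*.

Zhang, Y.-J., Zhao, P., and Sugiyama, M. (2025). Non-stationary online learning for curved losses: Improved dynamic regret via mixability. *ICML*.

Zhao, P., Xie, Y.-F., Zhang, L., and Zhou, Z.-H. (2022). Efficient methods for non-stationary online learning. *NeurIPS*.

Zinkevich, M. (2003). Online convex programming and generalized infinitesimal gradient ascent. *ICML*.

## A OMITTED PROOFS FOR SECTION 3

### A.1 Proof of Theorem 1

Below, $c>0$ denotes constants that depend only on $m$, and $T$ is large. Give symbol $1$ the value $+1$ and every other symbol the value $-1$. Call a word *rising* if all its nonempty prefixes and suffixes have positive sum, and *falling* if they all have negative sum. Let $\mathrm{ML}(y)=\max_v\prod_iv(y_i)$.

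**Counting Words.** There are at least $c\ell^{m-1}$ count vectors of total $\ell$ in which symbol $1$ has frequency at least $0.8$. By Stirling's formula, the words with any one count vector have total $\mathrm{ML}$ at least $c\ell^{-(m-1)/2}$. By the ballot theorem, at least a $0.6$ fraction of these words have all prefix sums positive. The same holds for suffixes, so at least a $0.2$ fraction are rising. Hence
$$
\sum_{y\text{ rising},\ |y|=\ell}\mathrm{ML}(y)\ge c\,\ell^{(m-1)/2}.
$$
Using frequencies at most $0.2$ gives the same bound for falling words.

**Concatenating Words.** Let $k=\lceil\log T\rceil$ and $n=\lfloor T/(2k)\rfloor$. Let $\mathcal Y$ consist of all concatenations of $k$ words that alternate between rising and falling, starting with a rising word. We require the first $k-1$ words to have lengths in $[n,2n]$, and the last to have length $n$.

Consider the $2n$ symbols that begin at a rising word other than the last word. They contain this word and end no later than the next one. Their partial sums therefore have a unique maximum, at the end of the rising word. Likewise, the end of a falling word is a unique minimum. All boundaries can thus be recovered from left to right, from any extension of the concatenation. So $\mathcal Y$ is prefix-free, and each of its elements has a unique decomposition.

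Suppose $\mathrm{AR}_T\le B$ on every sequence. The probability $\prod_ix_i(y_i)$ that the learner assigns to $y\in\mathcal Y$ is then at least $e^{-kB}$ times the product of $\mathrm{ML}$ over its $k$ words. These probabilities sum to at most one, so
$$
e^{kB}\ge n^{k-1}\big(c\,n^{(m-1)/2}\big)^k .
$$
Since $(\log n)/k\le1$, we obtain $B\ge\frac{m+1}2\log n-O(1)$. ∎

## B OMITTED PROOFS FOR SECTION 4

### B.1 Proof of Lemma 1

The definition of $x_t$ gives $\sum_jw_jr_t(z_j)=0$. The update therefore preserves the total mass, as do transfers, so the total is at most $\sum_t\pi_t\le1$. By induction, after round $t$ the carrier of $s$ has mass at least $\pi_s\prod_{i=s}^t(1+r_i(\bar z_i))$. Taking logarithms proves the claim. ∎

When $\eta GD\le1/2$, we have $|r_i|\le1/2$ on $\mathcal X$. Since $\log(1+r)\ge r-r^2$ in this range, Lemma 1 gives
$$
\sum_{i=s}^t\big(r_i(\bar z_i)-r_i(\bar z_i)^2\big)\le\log(1/\pi_s).\tag{1}
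$$

### B.2 Proof of Theorem 2

Fix $s\le t$ and $u\in\mathcal X$. Since $D\le2G/\lambda$, we have $\eta GD\le1/2$ and $\|\nabla h_i\|\le2G$ on $\mathcal X$. Moreover, $\eta G^2=\lambda/4$ implies $r_i(v)-r_i(v)^2\ge-\eta h_i(v)$. Strong convexity gives
$$
f_i(x_i)-f_i(u)\le-h_i(u)-\tfrac\lambda4\|x_i-u\|^2 .
$$
Combining these facts with (1),
$$
\mathrm{Reg}_{s,t}(u)\le\frac{4G^2}\lambda\log\big(s(s+1)\big)+\sum_{i=s}^t\big(h_i(\bar z_i)-h_i(u)\big)-\frac\lambda4\sum_{i=s}^t\|x_i-u\|^2.\tag{2}
$$

**The Path of the Carrier.** A block of level $k$ is an interval $[(j-1)2^k+1,\ j2^k]$. The mass added in round $s$ begins with the level-$0$ block $\{s\}$. When it completes a level-$k$ block whose endpoint is divisible by $2^{k+1}$, it enters a block of level $k+1$. Otherwise, it spends one more block at level $k$ and then moves up.

The carrier thus passes through consecutive blocks $I_1,I_2,\dots$, one or two at each level. Reaching level $k$ takes at least $2^k-1$ rounds. Hence at most $2(1+\log_2(t-s+1))$ of these blocks meet $[s,t]$.

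**The Cost of a Block.** A level-$0$ block contributes at most $2GD\le4G^2/\lambda$ to the middle sum in (2).

Let $I_j$ meet $[s,t]$ and have level $k\ge1$, and let $z$ be its initial point. Then $z$ is the average of $2^{k-1}$ plays. All of them belong to $I_{j-1}\subseteq[s,t]$, because $I_{j-1}$ has level $k-1$ or $k$. The gradient descent bound (Zinkevich, 2003) and Jensen's inequality give
$$
\sum_{i\in I_j,\ i\le t}\big(h_i(\bar z_i)-h_i(u)\big)
\le\frac{\|z-u\|^2}{2\sigma_k}+\frac{\sigma_k}2\,2^k(2G)^2
\le\frac\lambda4\sum_{i\in I_{j-1}}\|x_i-u\|^2+\frac{8G^2}\lambda .
$$
The blocks $I_{j-1}$ are disjoint, so the last term of (2) absorbs the distance terms. Summing the remaining $8G^2/\lambda$ over blocks proves the regret bound.

To compute the averages, each level stores the sum of the plays in its current block. Level $k$ is reset from the sum just completed by level $k-1$. This gives the stated cost. ∎

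### B.3 Proof of Lemma 2

The first property holds by construction.

Every bucket at time $t$ is a union of sets taken from the buckets at time $t-1$ and $\{t\}$. Each expert's interval therefore lies inside one bucket. Since $\phi_t$ is non-increasing, the drops of disjoint subintervals of an interval sum to at most its drop.

When a bucket $P$ is compressed, the union of any two consecutive groups has drop greater than one. Pairing up consecutive groups shows that at most $1+2\operatorname{drop}(P)$ experts remain. A compression thus divides the number of experts in $P$ by more than $b$.

At the end of a round, every bucket $P$ has at most $b(1+2\operatorname{drop}(P))$ experts. There are at most $(b-1)H$ buckets, and their drops sum to at most $J$. Counting the next new expert, the pool has size at most $b(b-1)H+2bJ+1\le N$. This is the second property.

Buckets have the form $[(j-1)b^k+1,\ jb^k]$ with $0\le k<H$. A starting time therefore belongs to at most $H$ distinct buckets during the run. Once a bucket is formed, its number of experts is at most $N$ and never increases. It is thus compressed at most $\log_bN$ times. Each compression involves a given carrier in at most one merge, which proves the third property. ∎

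### B.4 Proof of Theorem 3

We use the following result.

**Lemma 3** (Hazan et al., 2007, Lemma 3). *Let $f$ be $\alpha$-exp-concave, with $\|\nabla f\|\le G$, on a convex set of diameter $D$. For $\beta=\frac12\min\{\frac1{4GD},\alpha\}$ and all $x,u$ in the set,*
$$
f(x)-f(u)\le\langle\nabla f(x),x-u\rangle-\tfrac\beta2\langle\nabla f(x),x-u\rangle^2 .
$$

We also use first-order optimality. If a convex quadratic $Q$ has Hessian $2A$ and is minimized over $\mathcal X$ at $z$, then
$$
Q(u)\ge Q(z)+\|u-z\|_A^2\qquad\text{for all }u\in\mathcal X.\tag{3}
$$

Since $\|a_i\|\le1/32$, the clock takes values in $[0,J]$. It is non-increasing in $s$, so Lemma 2 applies. By induction, after the update in round $\tau$, an expert that owns $[p,q]$ satisfies
$$
I\preceq A\preceq I+V_{p,\tau},\tag{4}
$$
and this also holds for an expert merged in that round.

Fix $s\le t$ and $u\in\mathcal X$, and let $S=\sum_{i=s}^tr_i(u)^2$. As $\beta=4\eta$, Lemma 3 gives $\eta(f_i(x_i)-f_i(u))\le-h_i(u)-r_i(u)^2$. Together with (1),
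$$
\eta\,\mathrm{Reg}_{s,t}(u)\le\log T+\sum_{i=s}^t\big(h_i(\bar z_i)-h_i(u)\big)-S.\tag{5}
$$
We bound the sum using the potential $\Psi=\|u-z\|_A^2-\log\det A$ of the carrier of $s$. Initially $\Psi\le1$. After the update in round $t$, (4) gives $\Psi\ge-d\log(1+T)$.

**The Effect of an Update.** Suppose step 2 of round $i$ changes $(z,A)$ to $(z',A')$. Its objective is
$$
Q(v)=\|v-z\|_A^2+h_i(v)=h_i(z)+\langle\nabla h_i(z),v-z\rangle+\|v-z\|_{A'}^2 .
$$
Here $\nabla h_i(z)=(1-2r_i(z))\,a_i$ and $|1-2r_i(z)|\le2$. Minimizing over all of $\mathbb R^d$ therefore gives $Q(z')\ge h_i(z)-a_i^\top A'^{-1}a_i$. Moreover,
$$
a_i^\top A'^{-1}a_i=1-\frac{\det A}{\det A'}\le\log\frac{\det A'}{\det A}.
$$
Applying (3) to $Q$, we obtain
$$
h_i(z)-h_i(u)\le\Psi_{\rm before}-\Psi_{\rm after}.\tag{6}
$$

**The Effect of a Merge.** Suppose that, at the end of round $\tau<t$, the carrier is merged into an expert that owns $[p,q]$. Then $p\le s\le q\le\tau$. The objective in step 3 is nonnegative, so (3) gives
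$$
\|u-z_{\rm new}\|_{A_{\rm new}}^2\le\|u-x^\circ\|^2+\frac1M\sum_{i=q}^\tau r_i(u)^2\le1+\frac SM .
$$
By (4), $\log\det A_{\rm old}\le d\,\phi_\tau(p)$. Since $A_{\rm new}\succeq(I+V_{q,\tau})/M$, we also have $\log\det A_{\rm new}\ge d\,\phi_\tau(q)-d\log M$. The drop of $[p,q]$ is at most one, so
$$
\Psi_{\rm new}-\Psi_{\rm old}\le1+\frac SM+d+d\log M.\tag{7}
$$

**Combining the Bounds.** Sum (6) over the rounds in $[s,t]$, and (7) over the at most $M$ merges. This gives
$$
\sum_{i=s}^t\big(h_i(\bar z_i)-h_i(u)\big)\le1+d\log(1+T)+S+dM(2+\log M).
$$
The term $S$ cancels in (5). The regret bound follows from $1/\eta\le8/\alpha+32GD$.

For $b=\lceil(\log T)^{\gamma/2}\rceil$, we have $H=O(\log T/\log\log T)$, $N=O(\log^{1+\gamma}T)$ and $\log_bN=O(1)$. Hence $M(2+\log M)=O(\log T)$. For $b=2$, we have $N=O(\log T)$ and $M=O(\log T\log\log T)$, which gives the second bound.

**Running Time.** An expert that owns $[p,q]$ stores $V_{q,t}$, the vector $\sum_{i=q}^t\langle a_i,x_i\rangle a_i$, and Cholesky factors of $I+V_{p,t}$ and $I+V_{q,t}$. Each takes $O(d^2)$ operations to update. A merged expert inherits them from the first and last members of its group. They determine all required drops and the objective in step 3, up to an additive constant. Each round has fewer than $N$ merges. ∎

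### B.5 Proof of Theorem 4

For a count vector $n$, write $|n|=\sum_an_a$ and $v^n=\prod_av_a^{n_a}$. The Krichevsky–Trofimov estimator assigns to any word with counts $n$ the probability
$$
\mathrm{KT}(n)=\frac{\Gamma(m/2)\prod_a\Gamma(n_a+1/2)}{\Gamma(1/2)^m\,\Gamma(|n|+m/2)}.
$$
Let $\rho(n)=\log(\max_vv^n/\mathrm{KT}(n))$. By Stirling's formula, there is a constant $C_m\ge0$ such that
$$
\rho(n)\le\Lambda:=\tfrac{m-1}2\log T+C_m\qquad\text{whenever }|n|\le T .
$$

The next lemma bounds the cost of forgetting the counts $n'$.

**Lemma 4.** *Let $n,n'$ be nonzero count vectors with $n'_a\le\varepsilon n_a$ for all $a$, where $\varepsilon\le1$. Put $v=n/|n|$ and $v'=n'/|n'|$. If a distribution $u$ satisfies $|n|\,\mathrm{KL}(v\|u)\le2B$ and $|n'|\,\mathrm{KL}(v'\|u)\le2B$, then*
$$
\log\frac{u^{n+n'}}{\mathrm{KT}(n+n')}-\log\frac{u^n}{\mathrm{KT}(n)}\le16B\sqrt\varepsilon+\frac{m\varepsilon}2 .
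$$

*Proof.* The maximum in $\rho(n)$ is attained at $v$, and the maximum in $\rho(n+n')$ is at least $v^{n+n'}$. The left side is therefore at most
$$
\big(\rho(n+n')-\rho(n)\big)+\sum_an'_a\log\frac{u_a}{v_a}.\tag{8}
$$
Sums involving $1/v_a$ run over the support of $v$, which contains that of $v'$.

Up to an additive constant, $\rho(n)=\sum_aF_1(n_a)+F_2(|n|)$, where
$$
F_1(x)=x\log x-x-\log\Gamma(x+\tfrac12),\qquad F_2(x)=\log\Gamma(x+\tfrac m2)-x\log x+x .
$$
The digamma function satisfies $\log(x-\frac12)<\Gamma'(x)/\Gamma(x)<\log x$ for $x>\frac12$. Hence $F_1'\le0$ and $F_2'(x)\le m/(2x)$ for $x>0$. As $|n'|\le\varepsilon|n|$, the first term of (8) is at most $m\varepsilon/2$.

For the second term, let $\mathrm{Hel}(v,u)=\|\sqrt v-\sqrt u\|_2$, and recall that $\mathrm{Hel}^2\le\mathrm{KL}$. Put $\delta_a=\sqrt{u_a/v_a}-1$. Then $\log(u_a/v_a)\le2\delta_a$ and $\sum_av_a\delta_a\le0$, so
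$$
\sum_an'_a\log\frac{u_a}{v_a}\le2|n'|\sum_a(v'_a-v_a)\delta_a
=2|n'|\sum_a\big(\sqrt{v'_a}-\sqrt{v_a}\big)\Big(1+\sqrt{v'_a/v_a}\Big)\big(\sqrt{u_a}-\sqrt{v_a}\big).
$$
Both $1$ and $v'_a/v_a$ are at most $\varepsilon|n|/|n'|$. By the Cauchy–Schwarz inequality, the last expression is at most
$$
4\sqrt\varepsilon\cdot\sqrt{|n'|}\,\mathrm{Hel}(v',v)\cdot\sqrt{|n|}\,\mathrm{Hel}(v,u).
$$
By assumption, $\sqrt{|n|}\,\mathrm{Hel}(v,u)\le\sqrt{2B}$. The triangle inequality through $u$, together with $|n'|\le|n|$, gives $\sqrt{|n'|}\,\mathrm{Hel}(v',v)\le2\sqrt{2B}$. The second term of (8) is thus at most $16B\sqrt\varepsilon$. ∎

We now prove the theorem. For either choice of $\varepsilon$, Lemma 2 gives $N=O(\varepsilon^{-1}\log T)$ and $M=O(\log T\log\log T)$. An expert that owns $[p,q]$ needs only its mass and the counts since $p$ and since $q$, which gives the stated running times. For large $T$ we have $16M\sqrt\varepsilon<1$. We claim that
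$$
\mathrm{AR}_T\le B:=\frac{\log T+\Lambda+Mm\varepsilon/2}{1-16M\sqrt\varepsilon}.\tag{9}
$$

**The First Violation.** Suppose (9) fails, and let $t$ be the smallest right endpoint of an interval with regret above $B$. Fix a comparator $u$ that witnesses this, and choose $s\le t$ to maximize $\mathrm{Reg}_{s,t}(u)$. In particular, $u(y_i)>0$ for all $i\in[s,t]$. For $s\le j<t$,
$$
0\le\mathrm{Reg}_{s,j}(u)\le B .
$$
The lower bound follows from the choice of $s$, and the upper bound from the choice of $t$.

Consequently, $\mathrm{Reg}_{i,j}(u)\ge-B$ for every $[i,j]\subseteq[s,t-1]$. The empirical distribution $v$ of $y_i,\dots,y_j$ satisfies $\mathrm{Reg}_{i,j}(v)\le B$, again by the choice of $t$. Subtracting,
$$
(j-i+1)\,\mathrm{KL}(v\|u)=\mathrm{Reg}_{i,j}(v)-\mathrm{Reg}_{i,j}(u)\le2B.\tag{10}
$$

**Following the Carrier.** Let the carrier of $s$ have mass $w$, and let $n$ be the counts from which it predicts. Define $W=w\,u^n/\mathrm{KT}(n)$. Initially $W=1/T$.

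In round $i$, the mass is multiplied by $\bar z_i(y_i)/x_i(y_i)$, and $u^n/\mathrm{KT}(n)$ is multiplied by $u(y_i)/\bar z_i(y_i)$. Thus $\log W$ increases by exactly $f_i(x_i)-f_i(u)$. Since $w\le1$ by Lemma 1, we always have $\log W\le\Lambda$.

Suppose that, at the end of round $\tau<t$, the carrier is merged into an expert that owns $[p,q]$. Let $q'$ be the last starting time that it owned before the merge, so that $p\le s\le q'\le q$. The merge does not decrease its mass. If $q'=q$, its counts are unchanged and $W$ does not decrease.

Otherwise, its counts change from $n+n'$ to $n$, where $n$ counts the symbols in $[q,\tau]$ and $n'$ those in $[q',q-1]$. The drop of $[p,q]$ is at most one and $\chi$ is non-decreasing. Hence, for every symbol $a$,
$$
\chi(n_a+n'_a)-\chi(n_a)\le\log(1+\varepsilon)<1 .
$$
This forces $n'_a\le\varepsilon n_a$, including when $n_a=0$. Both intervals lie in $[s,t-1]$, so (10) supplies the remaining hypotheses of Lemma 4. The merge therefore lowers $\log W$ by at most $16B\sqrt\varepsilon+m\varepsilon/2$.

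There are at most $M$ merges, so
$$
\mathrm{Reg}_{s,t}(u)\le\log T+\Lambda+M\Big(16B\sqrt\varepsilon+\frac{m\varepsilon}2\Big)=B .
$$
This contradiction proves (9).

Finally, $\log T+\Lambda=\frac{m+1}2\log T+C_m$. For $\varepsilon=(\log T)^{-3}$ we have $M\sqrt\varepsilon\to0$, which gives the first bound. For $\varepsilon=(\log T)^{-5}$ we have $M\sqrt\varepsilon\,\log T\to0$, which gives the second. ∎
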